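\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\Rn{\mathbb{R}^{n}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\q{{\bf q}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\zero{{\bf 0}}
\DeclareMathOperator{\SOL}{SOL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large\bf A Short Existence Proof for the\\ Horizontal Tensor Complementarity Problem}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yadav, Sharma and Palpandi proved by degree theory that the horizontal tensor complementarity problem of an even order ${\bf P}$ tensor pair has a nonempty compact solution set for every right-hand side. We prove this theorem by applying the Borsuk--Ulam theorem once, to an explicit map on the boundary of a cube. The same map gives both existence and compactness, so no degree has to be computed and no separate boundedness argument is needed.
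\end{abstract}

\section{Introduction}
For real $n\times n$ matrices $A,B$ and a vector $\q\in\Rn$, the horizontal linear complementarity problem (HLCP) asks for $\x,\y\in\Rn$ with
\[
\x\wedge\y=\zero,\qquad A\x-B\y=\q,
\]
where $\wedge$ is the componentwise minimum. The choice $A=I$ gives the linear complementarity problem \cite{CPS}. When $\{A,B\}$ is a $P$ pair, the HLCP has exactly one solution for each $\q$; see Sznajder and Gowda \cite{SG}. Chi, Gowda and Tao \cite{CGT} studied such pairs on Euclidean Jordan algebras by means of the topological degree.

Replacing the two linear maps by homogeneous polynomial maps of degree $m-1$ gives the horizontal tensor complementarity problem (HTCP) of order $m$, introduced by Yadav, Sharma and Palpandi \cite{YSP}. Their main existence result \cite[Theorem 9]{YSP} says that, for a ${\bf P}$ tensor pair of even order, the solution set is always nonempty and compact. It extends the corresponding result for the tensor complementarity problem of a $P$ tensor \cite[Theorem 3.1]{BHW}. Sharma and Vetrivel \cite{SV} later treated a version with more than two tensors, again by degree theory.

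The proof in \cite{YSP} works in $\mathbb{R}^{2n}$ and has five parts. A normalization and limit argument bounds the solutions. A first homotopy, whose zeros must also be bounded, removes $\q$. A second homotopy separates $\x$ from $\y$. The product formula reduces the degree to that of a single tensor. Finally, Borsuk's theorem that odd maps have odd degree shows that this degree is nonzero.

We replace these parts by the single map (\ref{Phi}) below. The only result we quote is the Borsuk--Ulam theorem, which is itself a consequence of the theorem used in the last of the five parts. The idea of exploiting oddness thus comes from \cite{YSP}. Two other ingredients are also known. One is the modulus substitution $(|\bu|+\bu,\,|\bu|-\bu)$, which goes back to van Bokhoven \cite{vB} and was applied to the HLCP by Mezzadri and Galligani \cite{MG}. The other is the standard device of gluing two antipodal copies of a ball into a sphere; see \cite[Section 2.1]{Mat}. Our contribution is to multiply $|\bu|$ by an extra coordinate $t\in[-1,1]$. The substitution then becomes odd in $(\bu,t)$, and its values always satisfy the sign condition in the definition of a ${\bf P}$ pair. To our knowledge this argument has not appeared before.

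Section 2 fixes the notation and states the Borsuk--Ulam theorem. Section 3 defines the HTCP, proves the existence theorem in Subsection 3.1, and deduces the uniqueness theorem of \cite{YSP} in Subsection 3.2.

\section{Preliminaries}
Our notation is as follows.
\begin{itemize}
\item[(i)] For $\x,\y\in\Rn$, the vectors $\x*\y$, $\x\wedge\y$ and $|\x|$ have components $x_iy_i$, $\min\{x_i,y_i\}$ and $|x_i|$. Inequalities between vectors are read componentwise.
\item[(ii)] $\|\x\|=\max_i|x_i|$ is the maximum norm.
\item[(iii)] $T(m,n)$ is the set of real tensors $\A=(a_{i_1\dots i_m})$ of order $m\ge2$ and dimension $n\ge1$. For $\x\in\Rn$, the vector $\A\x^{m-1}$ has components
\[
(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.
\]
Thus $\A(\lambda\x)^{m-1}=\lambda^{m-1}\A\x^{m-1}$ for every real $\lambda$.
\item[(iv)] $S$ is the boundary of the cube $[-1,1]^{n+1}$, that is,
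\[
S=\{(\bu,t)\in\Rn\times\mathbb{R}:\ \max\{\|\bu\|,|t|\}=1\}.
\]
\end{itemize}

\subsection{The Borsuk--Ulam theorem}
A map $\Phi$ is \emph{odd} if $\Phi(-\z)=-\Phi(\z)$ for all $\z$ in its domain.

\begin{theorem}[{\cite{Bor}; see \cite[Theorem 2.1.1]{Mat}}]\label{BU}
Every continuous odd map $\Phi:S\to\Rn$ has a zero.
\end{theorem}

The theorem is usually stated for the Euclidean unit sphere of $\mathbb{R}^{n+1}$. The form above follows by composing $\Phi$ with the continuous odd map $\z\mapsto\z/\|\z\|$ from that sphere to $S$.

\section{The horizontal tensor complementarity problem}
The definitions in this section are those of \cite{YSP}.

\begin{definition}
Let $\A,\B\in T(m,n)$ and $\q\in\Rn$. A solution of HTCP$(\A,\B,\q)$ is a pair $(\x,\y)\in\Rn\times\Rn$ with
\[
\x\wedge\y=\zero,\qquad \A\x^{m-1}-\B\y^{m-1}=\q .
\]
We write $\SOL(\A,\B,\q)$ for the set of solutions.
\end{definition}

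\subsection{{\bf P} tensor pair}

\begin{definition}
Tensors $\A,\B\in T(m,n)$ form a ${\bf P}$ \emph{tensor pair} if
\begin{equation}\label{P}
[\,\x*\y\le\zero,\quad \A\x^{m-1}=\B\y^{m-1}\,]\implies \x=\y=\zero .
\end{equation}
\end{definition}

We first rescale the modulus substitution so that its parameter ranges over an open cube.

\begin{lemma}\label{mod}
The continuous map
\[
h(\bu)=\frac{(|\bu|+\bu,\ |\bu|-\bu)}{1-\|\bu\|},\qquad \|\bu\|<1,
\]
has image $\{(\x,\y):\x\wedge\y=\zero\}$.
\end{lemma}

\begin{proof}
We have $(|\bu|+\bu)\wedge(|\bu|-\bu)=|\bu|-|\bu|=\zero$. Conversely, let $\x\wedge\y=\zero$ and put $\bv=(\x-\y)/2$, so that $|\bv|=(\x+\y)/2$. Then $\bu=\bv/(1+\|\bv\|)$ satisfies $\|\bu\|<1$ and $h(\bu)=(|\bv|+\bv,|\bv|-\bv)=(\x,\y)$.
\end{proof}

\begin{theorem}[{\cite[Theorem 9]{YSP}}]\label{main}
Let $m$ be even and let $\A,\B\in T(m,n)$ form a ${\bf P}$ tensor pair. Then $\SOL(\A,\B,\q)$ is nonempty and compact for every $\q\in\Rn$.
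\end{theorem}

\begin{proof}
Define a continuous map $\Phi:S\to\Rn$ by
\begin{equation}\label{Phi}
\Phi(\bu,t)=\A(t|\bu|+\bu)^{m-1}-\B(t|\bu|-\bu)^{m-1}-t(1-\|\bu\|)^{m-1}\q .
\end{equation}
Passing from $(\bu,t)$ to $(-\bu,-t)$ changes the sign of the vectors $t|\bu|\pm\bu$ and of the coefficient of $\q$. Since $m-1$ is odd, $\Phi$ is odd.

The map $\Phi$ has no zero with $\|\bu\|=1$. Indeed, at such a zero the term in $\q$ vanishes, so $\x=t|\bu|+\bu$ and $\y=t|\bu|-\bu$ satisfy
\[
\A\x^{m-1}=\B\y^{m-1},\qquad \x*\y=(t^2-1)\,\bu*\bu\le\zero .
\]
Then (\ref{P}) gives $2\bu=\x-\y=\zero$, a contradiction.

By Theorem \ref{BU}, $\Phi$ has a zero $(\bu,t)\in S$. Since $\|\bu\|<1$, we have $t=\pm1$, and by oddness we may take $t=1$. Hence the compact set
\[
Z=\{\bu:\ \|\bu\|\le1,\ \Phi(\bu,1)=\zero\}
\]
is nonempty, and it lies in the open cube $\|\bu\|<1$. For $\bu$ in this open cube and $(\x,\y)=h(\bu)$, homogeneity gives
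\[
\Phi(\bu,1)=(1-\|\bu\|)^{m-1}\big(\A\x^{m-1}-\B\y^{m-1}-\q\big).
\]
By Lemma \ref{mod}, therefore, $\SOL(\A,\B,\q)=h(Z)$, which is nonempty and compact.
\end{proof}

The parity of $m$ was used only to make $\Phi$ odd. It cannot be dropped, as the one-dimensional form of an example in \cite{YSP} shows.

\begin{example}
Take $m=3$, $n=1$, $\A=(1)$ and $\B=(-1)$. The tensor equation reads $x^2+y^2=q$. So (\ref{P}) holds, but there is no solution for $q=-1$.
\end{example}

\begin{remark}
The same proof works if (\ref{P}) is assumed only for $\y\ge\zero$, which is the $\mathbb{EHE}$ condition of \cite[Definition 3.3]{SV} for two tensors. In (\ref{Phi}), take the arguments of $\B$ and $\A$ to be $\y=t|\bu|-|t|\bu$ and $\x=\y+2\bu$, respectively. Then $\Phi$ is still odd, and it is unchanged at $t=1$. For $0\le t\le1$ we have $\y\ge\zero$, and $y_i>0$ forces $u_i<0$ and $x_i=2(1-t)u_i\le0$. So $\Phi$ has no zero with $\|\bu\|=1$ and $t\ge0$, and by oddness none with $\|\bu\|=1$ at all. The last paragraph of the proof applies as it stands.
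\end{remark}

\subsection{Strong {\bf P} tensor pair}
The uniqueness theorem of \cite{YSP} uses the degree only to obtain a solution, so it too now follows from Theorem \ref{BU}. We include the deduction, which is the one given there.

\begin{definition}
Tensors $\A,\B\in T(m,n)$ form a \emph{strong} ${\bf P}$ \emph{tensor pair} if the conditions
\[
(\x_1-\x_2)*(\y_1-\y_2)\le\zero,\qquad
\A\x_1^{m-1}-\B\y_1^{m-1}=\A\x_2^{m-1}-\B\y_2^{m-1}
\]
together imply $(\x_1,\y_1)=(\x_2,\y_2)$.
\end{definition}

\begin{corollary}[{\cite[Theorem 10]{YSP}}]
For a strong ${\bf P}$ tensor pair $\{\A,\B\}$ and any $\q\in\Rn$, the set $\SOL(\A,\B,\q)$ is a single point.
\end{corollary}

\begin{proof}
If $m$ were odd, the choice $\x_1=-\x_2\ne\zero$, $\y_1=\y_2=\zero$ would violate the definition. So $m$ is even. The choice $\x_2=\y_2=\zero$ gives (\ref{P}), and Theorem \ref{main} provides a solution. Any two solutions satisfy
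\[
(\x_1-\x_2)*(\y_1-\y_2)=-\x_1*\y_2-\x_2*\y_1\le\zero
\]
and have the same right-hand side $\q$, so they coincide.
\end{proof}

\section{Conclusion}
An HTCP of even order can be written as an equation on the top face of a cube, and this equation extends to an odd map on the whole boundary. The ${\bf P}$ property excludes zeros on the side faces. This one fact forces the Borsuk--Ulam zero to give a solution and also makes the solution set compact. Unlike the argument of \cite{YSP}, the proof does not pass through the HTCP-degree, and it makes no assertion about that invariant.

\end{document}
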